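\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{Attribute reduction and rule acquisition in formal decision contexts: a complexity dichotomy for nine kinds of decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The premise and the conclusion of a decision rule can each be a formal, an object-oriented or a property-oriented concept, which gives nine kinds of rules. Hu and Qin treated two of them, the I- and II-decision rules, by methods that first build a concept lattice of possibly exponential size. For finite canonical contexts we show that this step can be avoided. The necessary rules of both kinds can be listed with polynomial delay. The attribute sets preserving them are described by a discernibility function that is computable in polynomial time and has no more literals than the conditional context has incidences. For each of the other seven kinds, a discernibility function in conjunctive normal form can require exponentially many clauses, testing whether an attribute set preserves the rules is coNP-complete, and deciding whether there is a reduct of at most a given size is $\Sigma_2^p$-complete. Hence, unless $\mathrm{P}=\mathrm{NP}$, exactly two of the nine kinds admit a polynomial-time preservation test.
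\end{abstract}

\noindent\textbf{Keywords:} formal concept analysis, formal decision context, rule acquisition, attribute reduction, computational complexity

\section{Introduction}

Formal concept analysis, founded by Wille \cite{Wille}, describes a table of objects and attributes by a lattice of concepts \cite{GW}. Replacing its derivation operators by rough approximation operators gives two further lattices, formed by the property-oriented concepts \cite{DG} and by the object-oriented concepts \cite{Yao}. Each of the three can be exponentially larger than the table.

Attribute reduction looks for minimal attribute sets, called reducts, that retain some chosen information. A common method \cite{ZWQ}, adapted from rough set theory \cite{SR}, compares pairs of concepts and collects their differences in a Boolean discernibility function. When the information to be retained is the lattice of a single context, Konecny \cite{Kon} showed that this method is outperformed by clarification and reduction of the table itself.

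In a formal decision context, the information to be retained is a set of decision rules leading from conditional concepts to decision concepts. Rules between formal concepts were studied by Li, Mei and Lv \cite{LML}, rules between two object-oriented or two property-oriented concepts by Qin, Li and Pei \cite{QLP}, and mixed rules by Ren et al.\ \cite{Ren}. Our starting point is the work of Hu and Qin \cite{HQ} on I- and II-decision rules. These have an object-oriented premise and, respectively, a formal or a property-oriented conclusion. The main theorems of \cite{HQ} obtain the necessary rules from one complete lattice, where \cite{Ren} needed two, and obtain the reducts from the covering relation of the object-oriented lattice. Both methods can take exponential time even when the output is small.

We remove this exponential cost, and we determine for which kinds of rules such an improvement is possible. Table~\ref{tab} gives the results. In it, $U$, $M$ and $N$ are the sets of objects, conditional attributes and decision attributes, and $I$ is the conditional incidence relation. As in \cite{HQ}, the input contexts are finite and canonical.

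\begin{table}[ht]
\centering\small
\caption{The nine kinds of decision rules}\label{tab}
\medskip
\begin{tabular}{p{4.3cm}p{4.7cm}p{5.6cm}}
\hline
Problem & I- and II-decision rules & Each of the other seven kinds\\
\hline
List the necessary rules & delay $\cO(|U||M||N|)$ & not output-polynomial unless $\mathrm{P}=\mathrm{NP}$ (essentially \cite{BK})\\
Discernibility function (CNF) & at most $|I|$ literals & exponential in the worst case\\
Test an attribute set & polynomial time & coNP-complete\\
Find one reduct & polynomial time & NP-hard\\
Is an attribute in some reduct? & polynomial time & $\Sigma_2^p$-complete\\
Is there a reduct of size $\le b$? & NP-complete & $\Sigma_2^p$-complete\\
Approximate a smallest reduct & ratio $1+\ln|U|$ & ratio $|M|^{1-\varepsilon}$ is NP-hard\\
List all reducts & equivalent to hypergraph dualization & not output-polynomial with an NP oracle unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$\\
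\hline
\end{tabular}
\end{table}

The closest earlier hardness result known to us is due to Babin and Kuznetsov \cite{BK}: the minimal hypotheses of a training context cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. The first entry in the last column is essentially their theorem. The other entries of that column follow from Theorem~\ref{thm:univ}, which shows that each of the seven kinds can express an arbitrary monotone coNP condition on attribute sets. One of our two constructions for that theorem extends theirs.

Section 2 fixes the notation. Section 3 treats I-decision rules and Section 4 treats II-decision rules. Section 5 deals with the remaining kinds, and Section 6 contains concluding remarks.

\section{Preliminaries}

\subsection{Formal contexts and three kinds of concepts}

A \emph{formal context} $(U,M,I)$ consists of finite nonempty sets $U$, $M$ and a relation $I\subseteq U\times M$. Put $x^{\up}=\{m\mid (x,m)\in I\}$ and $m^{\dn}=\{x\mid (x,m)\in I\}$. For $X\subseteq U$ and $C\subseteq M$ let
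\begin{align*}
X^{\up}&=\{m\mid X\subseteq m^{\dn}\}, & X^{\square}&=\{m\mid m^{\dn}\subseteq X\}, & X^{\lozenge}&=\{m\mid m^{\dn}\cap X\ne\emptyset\},\\
C^{\dn}&=\{x\mid C\subseteq x^{\up}\}, & C^{\square}&=\{x\mid x^{\up}\subseteq C\}, & C^{\lozenge}&=\{x\mid x^{\up}\cap C\ne\emptyset\}.
\end{align*}
We use the standard identities $X^{\up\dn\up}=X^{\up}$ and $X^{\square\lozenge\square}=X^{\square}$. A pair $(X,C)$, with \emph{extent} $X$ and \emph{intent} $C$, is a \emph{formal concept} if $X^{\up}=C$ and $C^{\dn}=X$. It is an \emph{object-oriented concept} if $X^{\square}=C$ and $C^{\lozenge}=X$, and a \emph{property-oriented concept} if $X^{\lozenge}=C$ and $C^{\square}=X$. We label these kinds $F$, $O$ and $P$. A concept of a given kind is determined by its extent.

When only the attributes in $E\subseteq M$ are kept, the extents are
\[
\Ext_F(E)=\Big\{\bigcap_{m\in C}m^{\dn}\Bigm| C\subseteq E\Big\},\qquad
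\Ext_O(E)=\Big\{\bigcup_{m\in C}m^{\dn}\Bigm| C\subseteq E\Big\},
\]
\[
\Ext_P(E)=\Big\{\bigcap_{m\in C}(U\setminus m^{\dn})\Bigm| C\subseteq E\Big\},
\]
where an empty intersection is $U$. These families grow with $E$. The members of $\Ext_P(E)$ are the complements of those of $\Ext_O(E)$. Replacing $I$ by its complement interchanges $\Ext_F(E)$ and $\Ext_P(E)$ for every $E$.

The context is \emph{canonical} if $\emptyset\ne x^{\up}\ne M$ and $\emptyset\ne m^{\dn}\ne U$ for all $x$ and $m$. Its complement is then canonical too, and $\emptyset,U\in\Ext_\alpha(M)$ for each $\alpha\in\{F,O,P\}$.

\subsection{Decision rules and consistent sets}

A \emph{formal decision context} (Fdc) is a tuple $\fC=(U,M,I,N,J)$, where $M\cap N=\emptyset$ and $(U,M,I)$, $(U,N,J)$ are canonical contexts. Subcontexts and auxiliary contexts are not required to be canonical. Where necessary, a subscript $M$ or $N$ indicates the context of an operator.

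\begin{definition}
Let $\alpha,\beta\in\{F,O,P\}$. An \emph{$(\alpha,\beta)$-rule} $X\to Y$ consists of $X\in\Ext_\alpha(M)$ and $Y\in\Ext_\beta(N)$ with $X\subseteq Y$. It is \emph{proper} if $X\ne\emptyset$ and $Y\ne U$. A rule $X'\to Y'$ of the same kind \emph{implies} $X\to Y$ if $X\subseteq X'\subseteq Y'\subseteq Y$. A rule is \emph{necessary} if no other rule implies it.
\end{definition}

We write $(X,C)\to(Y,D)$ to display the intents. The \emph{I-decision rules} of \cite{HQ} are the proper $(O,F)$-rules, and the \emph{II-decision rules} are the $(O,P)$-rules. A rule implying a proper rule is proper, so the necessity of a proper rule does not depend on whether improper rules are admitted. The only improper necessary rules are $\emptyset\to\emptyset$ and $U\to U$.

\begin{definition}
A set $E\subseteq M$ is \emph{consistent} for the kind $(\alpha,\beta)$ if every proper rule is implied by a rule with premise in $\Ext_\alpha(E)$. It is \emph{fully consistent} if this holds for every rule, or equivalently, if it is consistent and $\emptyset,U\in\Ext_\alpha(E)$. A \emph{reduct} is a minimal consistent set, and a \emph{full reduct} is a minimal fully consistent set.
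\end{definition}

Both versions occur in \cite{HQ}. I-consistency is defined there by proper rules, whereas Theorems 3.12 and 3.13 of that paper, and its definition of II-consistency, also admit the conclusion $U$. Our results cover both.

\begin{lemma}\label{lem:cons}
For each kind $(\alpha,\beta)$ and each $E\subseteq M$, the following are equivalent.
\begin{enumerate}
\item[(1)] $E$ is consistent.
\item[(2)] For every proper rule $X\to Y$ there is $X'\in\Ext_\alpha(E)$ with $X\subseteq X'\subseteq Y$.
\item[(3)] The premise of every necessary proper rule lies in $\Ext_\alpha(E)$.
\end{enumerate}
The same holds for full consistency when the word ``proper'' is deleted.
\end{lemma}
\begin{proof}
(1) gives (2) by definition. In (2), the rule $X'\to Y$ implies $X\to Y$, so $X'=X$ if the latter is necessary. This gives (3). Implication is a partial order on a finite set, so every rule is implied by a necessary rule, which is proper if the given rule is. Thus (3) gives (1).
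\end{proof}

We call $\fC$ \emph{two-class} if $|N|=2$ and the extents of the two decision attributes partition $U$ into sets $U^+$ and $U^-$. In that case $\Ext_\beta(N)=\{\emptyset,U^+,U^-,U\}$ for all three values of $\beta$.

\subsection{Algorithmic background}

The \emph{delay} of a listing algorithm bounds the time before the first output, between outputs, and after the last output. The algorithm is \emph{output-polynomial} if its total time is polynomial in the combined size of input and output. A \emph{transversal} of a set family is a set meeting all its members, and \emph{hypergraph dualization} is the problem of listing the minimal transversals. We use the following known results.
\begin{enumerate}
\item[(A)] Ganter's NextClosure lists the closed sets of a closure operator on a $t$-element set without repetition. Its delay is at most $t$ evaluations of the operator and $\cO(t^2)$ further steps, and it does not store earlier outputs \cite{GW}.
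\item[(B)] Deciding whether a transversal of at most a given size exists is NP-complete \cite{Karp}. For a family of $q\ge1$ nonempty sets, the greedy algorithm finds a transversal within a factor $1+\ln q$ of the minimum \cite{Joh}.
\item[(C)] Dualization can be done in time $s^{o(\log s)}$, where $s$ is the combined size of input and output \cite{FK}. Under the Exponential Time Hypothesis (ETH) it has no output-polynomial algorithm, by a recent preprint of Kobayashi, Kurita and Wasa \cite{KKW}. We use that preprint only for the last sentence of Theorem~\ref{thm:easy}.
\item[(D)] Deciding whether $\exists a\,\forall b\ \psi(a,b)$ holds, for a Boolean formula $\psi$ and tuples $a,b$ of Boolean variables, is $\Sigma_2^p$-complete \cite{Sto}.
\end{enumerate}

\section{Acquisition and attribute reduction for I-decision rules}

In this section all rules are $(O,F)$-rules of an Fdc $\fC=(U,M,I,N,J)$.

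\subsection{Rule acquisition with polynomial delay}

\begin{definition}
The \emph{inclusion context} of $\fC$ is $(M,N,K)$, where
\[
K=\{(m,n)\in M\times N\mid m^{\dn}\subseteq n^{\dn}\}.
\]
We write $C^*$ and $D^*$ for its derivation operators $\up$ and $\dn$, applied to $C\subseteq M$ and $D\subseteq N$, and we abbreviate $\{m\}^*$ to $m^*$.
\end{definition}

The relation $K$ is the Bandler--Kohout subproduct \cite{BaK} of the converse of $I$ with $J$. Describing Galois connections between concept lattices by relations, and the operators of a relational product by compositions, are established techniques \cite{GW,BeK}. Here they identify the necessary rules exactly.

\begin{theorem}\label{thm:rules}
The map
\[
(C,D)\ \longmapsto\ \big((C^{\lozenge_M},C)\to(D^{\dn_N},D)\big)
\]
is a bijection from the formal concepts of $(M,N,K)$ onto the necessary $(O,F)$-rules. The necessary I-decision rules correspond to the concepts with $C\ne\emptyset$ and $D\ne\emptyset$, which are all concepts but two.
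\end{theorem}
\begin{proof}
A union lies in an intersection if and only if each term of the union lies in each term of the intersection. Therefore
\begin{equation}\label{eq:comp}
C^{\lozenge_M\up_N}=C^*,\qquad D^{\dn_N\square_M}=D^*\qquad(C\subseteq M,\ D\subseteq N).
\end{equation}
The largest member of $\Ext_O(M)$ inside $Y$ is $Y^{\square_M\lozenge_M}$, and the least member of $\Ext_F(N)$ containing $X$ is $X^{\up_N\dn_N}$. We claim that a rule $X\to Y$ is necessary if and only if
\begin{equation}\label{eq:fix}
X=Y^{\square_M\lozenge_M}\quad\text{and}\quad Y=X^{\up_N\dn_N}.
\end{equation}
Both $Y^{\square_M\lozenge_M}\to Y$ and $X\to X^{\up_N\dn_N}$ imply $X\to Y$, so a necessary rule satisfies \eqref{eq:fix}. If \eqref{eq:fix} holds and $X'\to Y'$ implies $X\to Y$, then $X'\subseteq Y^{\square_M\lozenge_M}=X$ and $Y=X^{\up_N\dn_N}\subseteq Y'$. So the two rules coincide, and the claim follows.

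Let $(X,C)\to(Y,D)$ be necessary. By \eqref{eq:fix} and \eqref{eq:comp},
\[
C=X^{\square_M}=Y^{\square_M}=D^*,\qquad D=Y^{\up_N}=X^{\up_N}=C^*.
\]
Hence the rule is the image of a concept of $(M,N,K)$.

Conversely, let $(C,D)$ be such a concept, and put $X=C^{\lozenge_M}$ and $Y=D^{\dn_N}$. By \eqref{eq:comp}, $Y^{\square_M}=C$ and $X^{\up_N}=D$. This gives \eqref{eq:fix}, and in particular $X\subseteq Y$. Thus $X\to Y$ is a necessary rule. Its intents are $X^{\square_M}=Y^{\square_M}=C$ and $Y^{\up_N}=X^{\up_N}=D$, so the map is well defined and injective.

Since both contexts of $\fC$ are canonical, $X=\emptyset$ is equivalent to $C=\emptyset$, and $Y=U$ is equivalent to $D=\emptyset$. There are exactly two improper necessary rules.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Listing the necessary I-decision rules

\textbf{Input:} an Fdc $(U,M,I,N,J)$.

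1) Run NextClosure for the operator ${}^{**}$ on the smaller of $M$ and $N$.

2) Complete each closed set, as it is produced, to a concept $(C,D)$ of $(M,N,K)$.

3) If $C\ne\emptyset$ and $D\ne\emptyset$, output $(C^{\lozenge_M},C)\to(D^{\dn_N},D)$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:delay}
Algorithm 1 lists the necessary I-decision rules without repetition, with delay $\cO(|U||M||N|)$ and in space $\cO(|U|(|M|+|N|))$.
\end{theorem}
\begin{proof}
Correctness follows from Theorem~\ref{thm:rules}. By \eqref{eq:comp}, each operator ${}^*$ can be evaluated on the two input tables in time $\cO(|U|(|M|+|N|))$, without storing $K$. The same time suffices to write down a rule. For $t=\min(|M|,|N|)$ we have $t(|M|+|N|)\le2|M||N|$. The bounds now follow from (A), because only two concepts are skipped.
\end{proof}

\begin{example}\label{ex:run}
The running example of \cite{HQ} has $U=\{1,\dots,5\}$ and, omitting braces and commas,
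\[
a^{\dn}=135,\quad b^{\dn}=245,\quad c^{\dn}=35,\quad d^{\dn}=24,\quad e^{\dn}=3,\quad f^{\dn}=4,
\]
\[
d_1^{\dn}=1235,\quad d_2^{\dn}=2345,\quad d_3^{\dn}=4.
\]
Here $a^*=d_1$, $b^*=d^*=d_2$, $c^*=e^*=d_1d_2$ and $f^*=d_2d_3$. The concepts with two nonempty components are $(ace,d_1)$, $(bcdef,d_2)$, $(ce,d_1d_2)$ and $(f,d_2d_3)$. They give the four necessary I-decision rules
$135\to1235$, $2345\to2345$, $35\to235$ and $4\to4$.
\end{example}

Each algorithm in \cite{Ren,HQ} for I-decision rules constructs at least one of $\Ext_O(M)$ and $\Ext_F(N)$ in full. The difference from Algorithm 1 can be exponential. Write $[k]=\{1,\dots,k\}$, let $k\ge2$ and $U=[k]\times\{0,1\}$, and take attributes with
\[
m_i^{\dn}=\{i\}\times\{0,1\},\qquad n_i^{\dn}=([k]\setminus\{i\})\times\{0\}\quad(i\in[k]),\qquad n_0^{\dn}=[k]\times\{1\}.
\]
Both families have at least $2^k$ members. But $K=\emptyset$, so Algorithm 1 stops after $\cO(k^3)$ steps.

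Moreover, every canonical context $(U,N,J)$ occurs as an inclusion context: take one conditional attribute with extent $\{x\}$ for each $x\in U$. Acquiring necessary I-decision rules is therefore as general as listing the concepts of a canonical context.

\subsection{Attribute reduction by a discernibility function of linear size}

\begin{definition}
An attribute $m\in x^{\up_M}$ is \emph{dominant at} $x\in U$ if no $e\in x^{\up_M}$ satisfies $m^*\subsetneq e^*$. For such $x$ and $m$, the set
\[
B(x,m)=\{e\in x^{\up_M}\mid e^*=m^*\}
\]
is a \emph{block}. Let $\cB^+$ be the family of all blocks, and $\cB$ the family of blocks with $m^*\ne\emptyset$.
\end{definition}

\begin{theorem}\label{thm:blocks}
A set $E\subseteq M$ is consistent if and only if it is a transversal of $\cB$, and fully consistent if and only if it is a transversal of $\cB^+$. Furthermore,
\[
\sum_{B\in\cB^+}|B|\le|I|,
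\]
and both families can be computed in time $\cO(|U||M||N|+|M|^2(|U|+|N|))$.
\end{theorem}
\begin{proof}
Necessity. Let $E$ be consistent and $B(x,m)\in\cB$. Put $Y=(m^*)^{\dn_N}$. Then $m^{\dn}\to Y$ is a rule, and it is proper because $x\in m^{\dn}$ and $m^*\ne\emptyset$. By Lemma~\ref{lem:cons}, some member of $\Ext_O(E)$ contains $x$ and lies in $Y$. So there is $e\in E$ with $x\in e^{\dn}\subseteq Y$. This inclusion means $m^*\subseteq e^*$, and dominance gives $e^*=m^*$. Thus $e\in E\cap B(x,m)$.

Sufficiency. Let $E$ be a transversal of $\cB$, and let $X\to Y$ be proper. Write $Y=D^{\dn_N}$, where $D\ne\emptyset$. For $x\in X$ there is $m\in M$ with $x\in m^{\dn}\subseteq X\subseteq Y$, and hence $D\subseteq m^*$. Choose $m_1$ dominant at $x$ with $m^*\subseteq m_1^*$. Then $B(x,m_1)\in\cB$, so this block contains some $e_x\in E$. From $D\subseteq m_1^*=e_x^*$ we get $x\in e_x^{\dn}\subseteq Y$. The set $\bigcup_{x\in X}e_x^{\dn}$ belongs to $\Ext_O(E)$ and lies between $X$ and $Y$. By Lemma~\ref{lem:cons}, $E$ is consistent.

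The same two arguments, with improper rules and empty sets $m^*$ and $D$ admitted, prove the statement on full consistency.

Distinct blocks at one object $x$ are disjoint subsets of $x^{\up_M}$. Summing over $x$ gives the bound $|I|$. Computing $K$ takes time $\cO(|U||M||N|)$, and comparing all pairs of sets $m^*$ takes time $\cO(|M|^2|N|)$. The blocks at each object can then be read off in time $\cO(|M|^2)$.
\end{proof}

Thus $\bigwedge_{B\in\cB}\bigvee_{e\in B}e$ is a discernibility function with at most $|I|$ literals. Its counterpart for $\cB^+$ is equivalent to the function that \cite[Theorem 3.13]{HQ} derives from the whole object-oriented lattice.

\begin{theorem}\label{thm:easy}
The following hold for $(O,F)$-rules, both for consistent sets and reducts and for their full versions.
\begin{enumerate}
\item[(1)] Testing consistency, finding a reduct, and deciding whether an attribute lies in some reduct or in all reducts can be done in polynomial time.
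\item[(2)] Deciding whether there is a reduct of at most a given size is NP-complete. A reduct within a factor $1+\ln|U|$ of the minimum size can be found in polynomial time.
\item[(3)] All reducts can be listed in time $s^{o(\log s)}$, where $s$ is the combined size of input and output. An output-polynomial algorithm exists if and only if one exists for hypergraph dualization. Under ETH there is none.
\end{enumerate}
\end{theorem}
\begin{proof}
We argue with $\cB$; for the full versions use $\cB^+$. By Theorem~\ref{thm:blocks}, the reducts are the minimal transversals of $\cB$.

For (1), the test is immediate, and a reduct is obtained by deleting attributes as long as consistency is kept. An attribute $m$ lies in all reducts exactly when $M\setminus\{m\}$ is inconsistent. It lies in some reduct exactly when it belongs to an inclusion-minimal member $B$ of $\cB$. Indeed, in that case $M\setminus B$ is inconsistent and $(M\setminus B)\cup\{m\}$ is consistent, so any reduct inside the latter set contains $m$. An attribute in no minimal member can be deleted from any transversal.

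For the approximation, group the blocks $B(x,m)$ by the value of $m^*$. Each group has at most $|U|$ blocks, and different groups involve disjoint sets of attributes. Apply (B) to each group, take the union, and shrink it to a reduct. Membership in NP follows from (1). Any dualization algorithm, applied to $\cB$, lists the reducts, so (C) gives the time bound in (3).

For the lower bounds, let $\cH$ be a nonempty family of nonempty sets with union $V$. Put $U=\cH\cup\{u\}$ and $M=V\cup\{m_0\}$, where $u$ and $m_0$ are new. The attributes of an object $H\in\cH$ are its elements, and the only attribute of $u$ is $m_0$. Take the two-class decision context with classes $\cH$ and $\{u\}$. Both contexts are canonical. All $v\in V$ have the same nonempty set $v^*$, and $m_0^*\ne\emptyset$, so
\[
\cB=\cB^+=\cH\cup\{\{m_0\}\}.
\]
The reducts are therefore the sets $T\cup\{m_0\}$ with $T$ a minimal transversal of $\cH$. The remaining assertions follow from (B) and (C).
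\end{proof}

The last construction also shows that the bound $|I|$ cannot be lowered. Suppose that no member of $\cH$ contains another, and take any CNF in the attribute variables that describes the consistent sets. For each $B\in\cB$, some clause is false at $M\setminus B$. That clause contains every variable of $B$ positively, since adding any one of them restores consistency. It is then true at $M\setminus B'$ for every other block $B'$. So the CNF has at least $\sum_{B\in\cB}|B|=|I|$ literals.

\begin{example}
In Example~\ref{ex:run}, the objects $1,\dots,5$ have one block each, namely $a$, $bd$, $ce$, $f$ and $c$. The discernibility function is $a\wedge(b\vee d)\wedge(c\vee e)\wedge f\wedge c$, and the reducts are $abcf$ and $acdf$. This agrees with \cite{HQ}, where thirteen object-oriented concepts are computed first.
\end{example}

\section{Acquisition and attribute reduction for II-decision rules}

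As observed in \cite{HQ}, II-decision rules can be handled through the Fdc $\fC^c$ obtained by complementing $J$. The inclusion context of $\fC^c$ is $(M,N,K_0)$, where
\[
K_0=\{(m,n)\mid m^{\dn}\cap n^{\dn}=\emptyset\}
\]
and the attribute extents are those of $\fC$.

\begin{theorem}\label{thm:II}
The necessary II-decision rules of $\fC$ are the rules
\[
(C^{\lozenge_M},C)\to\big((N\setminus D)^{\square_N},N\setminus D\big),
\]
one for each formal concept $(C,D)$ of $(M,N,K_0)$. They can be listed with delay $\cO(|U||M||N|)$. Theorems~\ref{thm:blocks} and~\ref{thm:easy} hold for $(O,P)$-rules when the blocks are formed with $K_0$.
\end{theorem}
\begin{proof}
The family $\Ext_P(N)$ of $\fC$ is the family $\Ext_F(N)$ of $\fC^c$. So the $(O,P)$-rules of $\fC$ and the $(O,F)$-rules of $\fC^c$ are the same pairs of extents. They have the same necessary rules and the same consistent and fully consistent sets. A formal concept $(Y,D)$ of the complemented decision context satisfies $Y=(N\setminus D)^{\square_N}$ and $Y^{\lozenge_N}=N\setminus D$. Now apply Section 3 to $\fC^c$, retaining the two concepts that Algorithm 1 skips.
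\end{proof}

\begin{example}
For Example~\ref{ex:run}, $K_0$ relates $a,c,e$ to $d_3$ and $f$ to $d_1$. The proper necessary II-decision rules are $(135,ace)\to(1235,d_1d_2)$ and $(4,f)\to(4,d_2d_3)$. We have $\cB=\{a,ace,f,ac\}$ and $\cB^+=\cB\cup\{bd\}$. The full reducts are $abf$ and $adf$, as in \cite{HQ}. The smaller set $af$ already preserves all proper rules.
\end{example}

\section{The other seven kinds of decision rules}

The remaining kinds are $(O,O)$ and the six kinds $(\alpha,\beta)$ with $\alpha\in\{F,P\}$.

\subsection{A representation theorem for consistent sets}

In this section a \emph{3-CNF} $\varphi$ has a set $Z$ of at least four variables, some possibly unused, and a set $\Gamma$ of clauses. A clause is a nonempty set of at most three literals without a complementary pair, and no clause contains another. These conventions can be met by adding variables and deleting redundant clauses. Let $\Lambda$ be the set of all literals over $Z$, and identify each variable with its positive literal. An \emph{assignment} is a set $\sigma\subseteq\Lambda$ containing exactly one literal of each variable. It is a \emph{model} if it meets every clause. For $\emptyset\ne V\subseteq Z$ define
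\[
\cA(\varphi,V)=\{T\subseteq V\mid T\cap\sigma\ne\emptyset\text{ for every model }\sigma\text{ with }\sigma\cap V\ne\emptyset\}.
\]
These families capture all monotone coNP conditions that are satisfied by $V$.

\begin{lemma}\label{lem:upset}
Let $\cA$ be an upward closed family of subsets of a nonempty set $V$, with $V\in\cA$. Suppose we are given a Boolean circuit $\Theta$ such that $T\notin\cA$ if and only if $\Theta(T,y)=1$ for some $y$. Then a 3-CNF $\varphi$ with $\cA(\varphi,V)=\cA$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Negate the inputs of $\Theta$ that encode $T$, and encode the resulting circuit in the usual way, with one new variable per gate. This gives a 3-CNF whose models have as their intersections with $V$ exactly the sets $V\setminus T'$ with $T'\notin\cA$. These sets are nonempty. A set $T$ misses one of them if and only if $T\subseteq T'$ for some $T'\notin\cA$, that is, if and only if $T\notin\cA$.
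\end{proof}

\begin{theorem}\label{thm:univ}
Fix one of the seven kinds. Given $\varphi$, $V$ and $k\ge1$, one can construct, in time polynomial in $k$ and the size of $\varphi$, an Fdc with the following properties. Its conditional attribute set is a disjoint union $M=M_0\cup(V\times[k])$, where $M_0$ is nonempty and does not depend on $k$. A set $E\subseteq M$ is consistent if and only if
\begin{equation}\label{eq:univ}
M_0\subseteq E\quad\text{and}\quad\{v\mid(v,j)\in E\}\in\cA(\varphi,V)\ \text{ for every }j\in[k].
\end{equation}
Every consistent set is fully consistent. For the six kinds with $\alpha\in\{F,P\}$, the Fdc is two-class.
\end{theorem}
\begin{proof}
Put $S=V\times[k]$. Each construction has a set $Q=\{q_1,\dots,q_k\}$ of special objects.

\medskip\noindent\emph{Case 1: $\alpha=F$.} Let $M_0$ be the disjoint union of $\Lambda$, $\Gamma$ and a singleton $\{w\}$. The objects, their classes and their conditional attributes are as follows.
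\[
\begin{array}{lll}
\text{object}&\text{class}&\text{attributes}\\ \hline
g_l\ (l\in\Lambda)&U^+&(\Lambda\setminus\{\neg l\})\cup\{c\in\Gamma\mid l\notin c\}\cup\{(v,j)\in S\mid l\ne\neg v\}\\
p_l\ (l\in\Lambda)&U^+&\{l,w\}\\
h_z\ (z\in Z)&U^-&(\Lambda\setminus\{z,\neg z\})\cup S\\
q_j\ (j\in[k])&U^-&\Lambda\cup\{(v,i)\in S\mid i\ne j\}\\
r&U^-&\{w\}
\end{array}
\]
The rows $g_l$ and $h_z$, restricted to $\Lambda\cup\Gamma$, are taken from \cite{BK} up to renaming. The added objects and attributes control which attributes can be deleted. No row or column is empty or full, so the context is canonical.

Since the Fdc is two-class, $\beta$ is irrelevant. The premises of the necessary proper rules are the maximal nonempty extents that lie within one class. Write $g(W)=\{g_l\mid l\in W\}$. For $\emptyset\ne W\subseteq\Lambda$,
\begin{equation}\label{eq:intent}
g(W)^{\up}=\{l\mid\neg l\notin W\}\cup\{c\mid c\cap W=\emptyset\}\cup\{(v,j)\mid\neg v\notin W\}.
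\end{equation}
We claim that these premises are exactly the sets
\begin{equation}\label{eq:list}
Q,\qquad\{p_l\}\ (l\in\Lambda),\qquad g(\Lambda\setminus c)\ (c\in\Gamma),\qquad g(\sigma)\ (\sigma\text{ a model},\ \sigma\cap V\ne\emptyset).
\end{equation}

First, they are extents. We have $Q=\Lambda^{\dn}$, $\{p_l\}=\{l,w\}^{\dn}$, and $g(\Lambda\setminus c)$ is the extent of the single attribute $c$. For an assignment $\sigma$, regarded as a set of attributes, and for $v\in\sigma\cap V$,
\begin{equation}\label{eq:sigma}
\sigma^{\dn}=g(\sigma)\cup Q,\qquad \sigma^{\dn}\cap(v,j)^{\dn}=\sigma^{\dn}\setminus\{q_j\}.
\end{equation}
Intersecting over all $j$ shows that $g(\sigma)$ is an extent.

Second, they are pairwise incomparable. Only the sets $g(W)$ need checking. No clause contains another, and distinct assignments are incomparable. A model meets $c$, so it is not contained in $\Lambda\setminus c$. The reverse inclusion fails because $|\Lambda\setminus c|\ge2|Z|-3>|Z|$.

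Third, every nonempty extent $X$ within one class lies in a set of \eqref{eq:list}. Suppose $X\subseteq U^-$. Since $h_z^{\up}\subseteq g_z^{\up}$ and $r^{\up}\subseteq p_l^{\up}$, an extent containing $h_z$ or $r$ meets $U^+$. Hence $X\subseteq Q$.

Suppose instead that $X\subseteq U^+$, so that no object of $U^-$ has all attributes of $X^{\up}$. If $p_l\in X$, then $X^{\up}\subseteq\{l,w\}$. The objects $q_1$ and $r$ rule out a proper inclusion, so $X=\{p_l\}$. Otherwise $X=g(W)$ for some nonempty $W$. If $W$ misses a clause $c$, then $X\subseteq g(\Lambda\setminus c)$. If $W$ meets every clause, then $X^{\up}\subseteq\Lambda\cup S$ by \eqref{eq:intent}. As $X^{\up}\not\subseteq h_z^{\up}$, the set $X^{\up}$ contains $z$ or $\neg z$ for each $z$. So $W$ contains no complementary pair. As $X^{\up}\not\subseteq q_1^{\up}$, there is $v\in V$ with $\neg v\notin W$. Setting all variables not assigned by $W$ to true extends $W$ to a model $\sigma$ containing $v$, and $X\subseteq g(\sigma)$. The claim is proved.

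By Lemma~\ref{lem:cons}, $E$ is consistent if and only if $(X^{\up}\cap E)^{\dn}=X$ for every $X$ in \eqref{eq:list}. We evaluate this condition.
\begin{itemize}
\item For $X=\{p_l\}$ it says that $l,w\in E$, again because of $q_1$ and $r$. Together these conditions say $\Lambda\cup\{w\}\subseteq E$, and then the condition for $Q$ holds as well.
\item For $X=g(\Lambda\setminus c)$, the intent consists of $c$, the negations of the literals in $c$, and some elements of $S$. If the variable $z$ does not occur in $c$, then $h_z$ has all these attributes except $c$. So the condition holds exactly when $c\in E$.
\item For $X=g(\sigma)$, the intent is $\sigma\cup((\sigma\cap V)\times[k])$. Given $\Lambda\subseteq E$, formula \eqref{eq:sigma} shows that the condition holds exactly when, for every $j$, some $v\in\sigma\cap V$ has $(v,j)\in E$.
\end{itemize}
This is \eqref{eq:univ}. Since $M_0^{\dn}=\emptyset$ and $U\in\Ext_F(E)$, every consistent set is fully consistent.

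\medskip\noindent\emph{Case 2: $\alpha=P$.} Complement the conditional context of Case 1. This turns $\Ext_F(E)$ into $\Ext_P(E)$ for every $E$, so the rules and the consistent and fully consistent sets are unchanged.

\medskip\noindent\emph{Case 3: $(\alpha,\beta)=(O,O)$.} Let $\Gamma'=\Gamma\cup\{\{z,\neg z\}\mid z\in Z\}$. The objects are $x_l$ for $l\in\Lambda$, $y_c$ for $c\in\Gamma'$, and the elements of $Q$. The decision attributes are $n_0$ and $n_l$ for $l\in\Lambda$, with
\[
n_0^{\dn}=Q,\qquad n_l^{\dn}=\{x_l\}\cup\{y_c\mid l\in c\}.
\]
The set $M_0$ consists of attributes $m_u$ for $u\in U\setminus Q$ and $e_z$ for $z\in Z$. Put
\[
m_u^{\dn}=\{u\},\qquad e_z^{\dn}=Q\cup\{x_z,x_{\neg z}\},\qquad(v,j)^{\dn}=\{x_v,q_j\}\cup\{y_c\mid c\in\Gamma'\}.
\]
Again no row or column of either context is empty or full. The members of $\Ext_O(N)$ are the sets $Y(W)$ and $Y(W)\cup Q$ for $W\subseteq\Lambda$, where
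\[
Y(W)=\{x_l\mid l\in W\}\cup\{y_c\mid c\cap W\ne\emptyset\}.
\]
Let $\inn_E(Y)$ be the union of all $m^{\dn}\subseteq Y$ with $m\in E$. By Lemma~\ref{lem:cons}(2), $E$ is consistent if and only if $\inn_E(Y)=\inn_M(Y)$ for every $Y\in\Ext_O(N)\setminus\{U\}$.

Let $E$ be consistent. Each $u\notin Q$ lies in some $Y(\{l\})$. This set misses $Q$, so the only conditional attribute extents inside it are the singletons. Hence $m_u\in E$. The set $Y(\{z,\neg z\})\cup Q$ misses $y_{\{z',\neg z'\}}$ for $z'\ne z$. So it differs from $U$, and $e_z$ is the only conditional attribute whose extent lies inside it and contains $q_1$. Hence $e_z\in E$. We conclude that $M_0\subseteq E$.

Now take any $E\supseteq M_0$. Then $\inn_E(Y)=Y$ if $Y=Y(W)$, and also if $Y=Y(W)\cup Q$ and $W$ contains a complementary pair. In particular $\emptyset,U\in\Ext_O(E)$. It remains to consider $Y=Y(W)\cup Q$ where $W$ contains no complementary pair. Here $Y\ne U$ and $Y(W)\subseteq\inn_E(Y)$, and no $e_z^{\dn}$ lies in $Y$. Moreover, $(v,j)^{\dn}\subseteq Y$ if and only if $v\in W$ and $W$ meets every member of $\Gamma'$. The latter condition means that $W$ is a model. Thus
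\[
q_j\in\inn_E(Y)\iff W\text{ is a model and }(v,j)\in E\text{ for some }v\in W\cap V.
\]
Comparing this with the case $E=M$ gives \eqref{eq:univ}.
\end{proof}

\subsection{Hardness of attribute reduction and rule acquisition}

For search problems, NP-hardness below refers to polynomial-time Turing reductions.

\begin{theorem}\label{thm:hard}
The following hold for each of the seven kinds, both for consistent sets and reducts and for their full versions. If $\alpha\in\{F,P\}$, they hold already for two-class Fdcs.
\begin{enumerate}
\item[(1)] For each $t\ge2$ there is an Fdc with $\cO(t)$ objects and attributes such that every CNF in the attribute variables describing its consistent sets has at least $2^t$ clauses.
\item[(2)] Testing consistency is coNP-complete.
\item[(3)] Finding a reduct is NP-hard. For each fixed $0<\varepsilon<1$, so is finding a consistent set within a factor $|M|^{1-\varepsilon}$ of the minimum size.
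\item[(4)] Deciding whether a given attribute lies in some reduct is $\Sigma_2^p$-complete. So is deciding whether there is a reduct of at most a given size.
\item[(5)] The reducts cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. They cannot be listed in output-polynomial time with an NP oracle unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds use the Fdcs of Theorem~\ref{thm:univ}, on which the two notions of consistency agree. Unless stated otherwise we take $k=1$ and identify $V\times[1]$ with $V$.

(1) Let $\varphi=\bigwedge_{i=1}^t(a_i\vee b_i)$ and $V=Z$. Then $T\in\cA(\varphi,V)$ exactly when $T$ contains some pair $\{a_i,b_i\}$. Consider the $2^t$ sets $M_0\cup T$ in which $T$ has exactly one element of each pair. They are inconsistent, and the union of any two distinct ones is consistent. A clause that is false at two sets is false at their union. Hence each of these $2^t$ sets needs its own clause.

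(2) Inconsistency is certified by a rule $X\to Y$ violating Lemma~\ref{lem:cons}(2), given by attribute sets that generate $X$ and $Y$. To check it, compute the largest member of $\Ext_O(E)$ inside $Y$ if $\alpha=O$, and the least member of $\Ext_\alpha(E)$ containing $X$ otherwise. So the problem is in coNP.

For hardness, take a 3-CNF $\varphi$, add an unused variable $v$, and put $V=\{v\}$. By \eqref{eq:univ}, for every $k$ there are two alternatives. If $\varphi$ is unsatisfiable, then $M_0$ is the only reduct. If $\varphi$ is satisfiable, then $M$ is the only consistent set. Thus $M_0$ is consistent exactly when $\varphi$ is unsatisfiable.

(3) In the Fdc just described, any reduct reveals whether $\varphi$ is satisfiable. For the second assertion take $k=|M_0|^{\lceil1/\varepsilon\rceil}$. Then $|M_0|<|M|^{\varepsilon}$, so $|M|^{1-\varepsilon}|M_0|<|M|$. An algorithm with the stated ratio therefore returns $M$ exactly when $\varphi$ is satisfiable.

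(4) An attribute $m$ lies in some reduct if and only if there is a consistent $E$ for which $E\setminus\{m\}$ is inconsistent. A reduct of at most a given size exists if and only if a consistent set of at most that size exists. By (2), both problems are in $\Sigma_2^p$.

Take an instance $\exists a\,\forall b\ \psi(a,b)$ of (D), with $a=(a_1,\dots,a_t)$ and $t\ge1$. Let $V$ consist of an element $v_0$ and $t$ disjoint \emph{pairs} $\{v_i^0,v_i^1\}$. Call $\{v_1^{a_1},\dots,v_t^{a_t}\}$ \emph{good} if $\psi(a,b)$ holds for all $b$. Using a standard pairing device (compare \cite{LLR}), define
\begin{align*}
\cA_1&=\{T\subseteq V\mid T\text{ contains a pair, or }T=G\cup\{v_0\}\text{ with }G\text{ good}\},\\
\cA_2&=\{T\subseteq V\mid |T|>t,\text{ or }T\text{ is good}\}.
\end{align*}
A proper superset of $G\cup\{v_0\}$ contains a pair, and a proper superset of $G$ has more than $t$ elements. So both families are upward closed, and both contain $V$. Non-membership is either visible from the form of $T$ or certified by a tuple $b$ with $\psi(a,b)$ false. Hence Lemma~\ref{lem:upset} applies. For each of the two families we obtain an Fdc whose reducts are the sets $M_0\cup T$ with $T$ minimal in that family.

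The minimal members of $\cA_1$ are the $t$ pairs and the sets $G\cup\{v_0\}$ with $G$ good. So $v_0$ lies in a reduct of the first Fdc exactly when the instance is true. The second Fdc has a reduct of size at most $|M_0|+t$ exactly when the instance is true.

(5) The Fdc built from $\cA_1$ has exactly $t$ reducts if the instance is false, and more if it is true. Run an output-polynomial listing algorithm for the polynomial time it is allowed when there are $t$ reducts. The instance is false exactly when the algorithm halts within that time having listed $t$ reducts. This places $\Sigma_2^p$ in $\mathrm{P}$, or in $\mathrm{P}^{\mathrm{NP}}$ if the algorithm uses an NP oracle.
\end{proof}

The last theorem completes Table~\ref{tab}. For $\alpha=F$ it is essentially \cite[Corollary 3.5]{BK}, expressed in terms of rules.

\begin{theorem}
For each of the seven kinds, the necessary rules cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
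\end{theorem}
\begin{proof}
Let $\alpha\in\{F,P\}$. Use Case 1 or 2 of Theorem~\ref{thm:univ} with $k=1$ and $V=\{v\}$, where $v$ is unused in $\varphi$. By \eqref{eq:list}, there are exactly $1+|\Lambda|+|\Gamma|$ necessary proper rules if $\varphi$ is unsatisfiable, and more otherwise. Running a listing algorithm with a time limit, as in Theorem~\ref{thm:hard}(5), would decide satisfiability.

For the remaining kind, $X\to Y$ is a $(P,P)$-rule of $(U,M,I,N,J)$ if and only if $(U\setminus Y)\to(U\setminus X)$ is an $(O,O)$-rule of $(U,N,J,M,I)$. This correspondence preserves properness and implication, and hence necessity.
\end{proof}

\section{Conclusions}

For I- and II-decision rules of finite canonical contexts, neither the conditional nor the decision lattice has to be built. One relation between conditional and decision attributes yields the necessary rules with polynomial delay, and it yields a discernibility function with at most $|I|$ literals. The reason is that the premises are unions and the conclusions are intersections, so an inclusion between them can be checked one pair of attributes at a time.

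For the other seven kinds, no discernibility function of polynomial size in conjunctive normal form exists in general. Unless $\mathrm{P}=\mathrm{NP}$, no method of any form tests consistency or finds a reduct for them in polynomial time.

Two questions remain open here. One is which restrictions on the conditional context make the seven hard kinds tractable. The other is whether the positive results extend to rules that tolerate a bounded number of exceptions.

\end{document}
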